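# Local Search for Assortment Optimization Is PLS-Complete for Two Logit Segments with Segment-Specific Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to choose an assortment is to add, delete and exchange products until revenue stops increasing. Under one multinomial logit (MNL) model, this finds the global optimum in polynomial time. We prove that with two MNL segments and segment-specific prices, finding even a local optimum is PLS-complete. The result needs no capacity constraint, and the two prices of each product can be arbitrarily close. With identical prices in the two segments, we prove PLS-completeness when one product may also be exchanged for two, and two for one. In contrast, if there is no capacity constraint and the two segments' prices are similarly ordered, we find an assortment that no addition or deletion improves in strongly polynomial time. Finally, we prove Jagabathula's conjecture that his ADXOpt heuristic reaches a local optimum under the standard two-level nested logit model, when there is no capacity constraint and ties favor deletions.

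*Key words:* assortment optimization, local search, mixed logit, nested logit, PLS-completeness

## 1. Introduction

A firm that selects an assortment must account for the way its products draw demand from one another. Under most choice models, this makes the best assortment NP-hard to find. A modest goal is then an assortment that no single addition, deletion or exchange can improve. Such a local optimum always exists and is easy to recognize.

Jagabathula (2014) made the case for this approach with ADXOpt, a local search that needs only a revenue subroutine. He proved it exact for the MNL model, even with a capacity constraint, and found it nearly optimal in experiments with nested and mixed logit models. ADXOpt guarantees a polynomial running time by limiting how often each product may be removed, so it can stop before reaching a local optimum. He showed that a small limit is harmless for MNL, and he conjectured convergence to a local optimum for the standard nested logit model.

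We ask how far efficient convergence extends. The first test is a market with two MNL segments. Its revenue depends on the assortment through only four sums, and it admits a fully polynomial approximation scheme. Moreover, the condition that revenue exceed a given level is a single quadratic inequality in those sums. One might therefore expect local optima to be easy to find. Our contributions are as follows.

1. **Two segments suffice for hardness.** With segment-specific prices, finding a local optimum for additions, deletions and exchanges is PLS-complete (Theorem 1). It is thus as hard as any local search problem with efficiently searchable neighborhoods. The number of segments is the least possible, and the price differences between segments can be arbitrarily small. From suitable initial assortments, every improving sequence that reaches a local optimum is exponentially long.
2. **Larger moves are hard with common prices.** If one-for-two and two-for-one exchanges are also allowed, the two-segment problem is PLS-complete even when each product has a single price (Theorem 2).
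3. **Additions and deletions are tractable.** For two segments with common or similarly ordered prices and no capacity constraint, we give a strongly polynomial algorithm. It turns any assortment into one that is at least as good and that no addition or deletion improves (Theorem 3). Global optimization is NP-hard in this setting.
4. **The nested logit conjecture holds.** In the standard two-level model without a capacity constraint, ADXOpt with one removal per product reaches a local optimum within $2n$ moves, where $n$ is the number of products, provided ties favor deletions (Theorem 4).

The hardness results concern exact local optimality and use exponentially small revenue differences, so they do not conflict with the good empirical performance of ADXOpt. We do not settle the case of two segments with exactly equal prices and only one-for-one exchanges.

## 2. Relevant literature

Bront et al. (2009) proved that the mixed logit assortment problem is NP-hard, and Rusmevichientong et al. (2014) proved this for two segments. With segment-specific prices, the problem is a sum-of-ratios problem of the kind studied by Rusmevichientong et al. (2009). Fully polynomial approximation schemes exist for any fixed number of segments (Mittal and Schulz 2013, Désir et al. 2022). These results concern global optima. The closest work on local optima is Jagabathula (2014), which gives a monotonicity condition for convergence and otherwise obtains approximate local optima.

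Johnson et al. (1988) introduced the class PLS, and Schäffer and Yannakakis (1991) introduced tight reductions. We reduce from a constraint problem of Dumrauf and Monien (2013); see Heimann et al. (2026) for recent work on that family. Encoding constraints in the digits of a sum is classical, and Dumrauf et al. (2009) used number encodings to prove PLS-completeness of scheduling with large constant-size moves. For makespan scheduling on two machines, Rohwedder et al. (2024) show that single swaps converge in polynomial time, while moves of three jobs admit exponentially long improving sequences. Manthey et al. (2023) prove PLS-completeness of Euclidean clustering problems in unbounded dimension. The difficulty in Theorem 1 is that it has only single exchanges and four dimensions to work with.

## 3. Choice models and local search

Let $N$ be a set of $n$ products. Write $S+j$ for $S\cup\{j\}$ and $S-i$ for $S\setminus\{i\}$. There is no capacity constraint, so our hardness results also apply to the more general capacitated problem.

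In the **two-segment model**, segment $k\in\{1,2\}$ has size $\alpha_k>0$, with $\alpha_1+\alpha_2=1$. It has a no-purchase weight $v_{k0}>0$, product weights $v_{kj}\ge0$ and prices $p_{kj}\ge0$. All data are rational. The revenue is

$$R(S)=\sum_{k=1}^2\alpha_k\frac{M_k(S)}{D_k(S)},\qquad M_k(S)=\sum_{j\in S}p_{kj}v_{kj},\qquad D_k(S)=v_{k0}+\sum_{j\in S}v_{kj}.$$

Segment-specific prices arise, for example, when one assortment serves two channels with different margins. Prices are *common* if $p_{1j}=p_{2j}$ for all $j$. They are *similarly ordered* if $(p_{1i}-p_{1j})(p_{2i}-p_{2j})\ge0$ for all $i,j$.

A move is *improving* if it strictly increases revenue. An *AD-local optimum* has no improving addition or deletion. An *ADX-local optimum* also has no improving exchange $S\to S-i+j$. We allow ties with neighbors, so local optima always exist.

**ADXOpt** takes an initial assortment and a removal cap $b\ge1$. A product is available until it has been removed $b$ times. At each step, the algorithm makes the best improving addition of an available product. If there is none, it makes the best improving deletion or exchange, where an entering product must be available. It stops when no such move exists.

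A PLS-reduction maps instances forward and solutions backward in polynomial time, and sends local optima back to local optima. It is *tight* if the new instance has a set of designated solutions with three properties. The set contains all local optima. Each original solution has an efficiently computable preimage in it. Consecutive designated solutions on an improving path map to solutions that are equal or one improving move apart. Tight PLS-completeness implies that some starting points are exponentially far from all local optima, and that finding a local optimum reachable from a given start is PSPACE-hard (Schäffer and Yannakakis 1991).

**Fact 1** (Dumrauf and Monien 2013; the problem $(6,2,2)$-MCA). *Let $F$ be a sum of integer-valued functions, called constraints, of binary variables. Each constraint involves at most six variables, and each variable occurs in at most two constraints. Finding an assignment at which no single flip increases $F$ is tightly PLS-complete.*

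## 4. The complexity of finding a local optimum

We state the results and explain the ideas here. The proofs are in the appendix.

### 4.1. Hardness for two segments

**Theorem 1 (Two segments with segment-specific prices).** *Finding an ADX-local optimum in the two-segment model is tightly PLS-complete. For every rational $\eta>0$, this holds for instances in which $\alpha_1=\alpha_2$, all weights are positive, one product has price $4$ in both segments, and all other prices lie within $\eta$ of $3/2$.*

**Corollary 1.** *There are two-segment instances with segment-specific prices, and initial assortments, from which every improving sequence to an ADX-local optimum has length $2^{n^{\Omega(1)}}$. From these starts, ADXOpt needs $b\ge2^{n^{\Omega(1)}}$ to reach a local optimum.*

The reduction gives each constraint its own copy of each of its variables. Disagreements between copies form the digits of a number $X$, and rev_enue contains a penalty $-X^2$. Flipping a variable takes two exchanges, one for each copy. Between them, one digit is nonzero, say of value $w$.

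A linear reward can pay the cost $w^2$. It cannot also pay for the cross term $2wy$, where $y$ is the sum of the lower digits, because that term is present only during the flip. Left alone, the cross term would reward corrupting the lower digits.

We remove it using the fact that MNL revenue is unchanged when all weights are scaled together. The effective penalty is $X^2/h$, where $h$ measures this scale, and

$$\frac{(w+y)^2}{1+2y/w}-w^2=\frac{y^2}{1+2y/w}.$$

Before a flip, each offered product that stores copies is exchanged for a near-duplicate that contributes its share of $2y/w$ to $h$. The remaining dimension holds a pointer that decides which variable is being flipped. Further small terms make each of these preparatory exchanges improving.

The near-duplicates are the reason that Theorem 1 uses segment-specific prices. They are unnecessary if a move can involve three products, an extension that Jagabathula (2014) proposed for study.

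**Theorem 2 (Common prices and larger moves).** *In the two-segment model with common prices, it is PLS-complete to find an ADX-local optimum that also has no improving one-for-two or two-for-one exchange.*

### 4.2. A polynomial algorithm for additions and deletions

Extend $M_k$ and $D_k$ affinely to $x\in[0,1]^N$. For a revenue level $z$, define

$$G_z(x)=D_1(x)D_2(x)\bigl(R(x)-z\bigr),\qquad \kappa_j(z)=v_{1j}v_{2j}(z-\alpha_1p_{1j}-\alpha_2p_{2j}).$$

The function $G_z$ is quadratic, and the coefficient of $x_j^2$ is $-\kappa_j(z)$.

**Lemma 1 (Rounding).** *Suppose prices are similarly ordered. Consider a face of $[0,1]^N$ whose vertices all have revenue at most $z$. If $\kappa\ge0$ and $\kappa\ge\kappa_j(z)$ for every free coordinate $j$, then $G_z\le\kappa/4$ on the face.*

**Lemma 2 (Candidates).** *Given a face $\mathcal F$ of $[0,1]^N$, one can list $O(n^4)$ subfaces of dimension at most four in strongly polynomial time. Every value of $(M_1,D_1,M_2,D_2)$ on $\mathcal F$ is attained on one of them.*

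Call the vertices of these subfaces the *candidates* of $\mathcal F$.

> **Algorithm.** Set $S=S^0$ and $U=N$. While $U\ne\emptyset$:
> 1. Let $\mathcal F$ be the face that agrees with $S$ outside $U$.
> 2. Replace $S$ by the best of $S$ and the candidates of $\mathcal F$.
> 3. Remove from $U$ a product $j$ that maximizes $\kappa_j(R(S))$.
>
> Return $S$.

**Theorem 3 (AD-local optima for two segments).** *If prices are similarly ordered, the algorithm returns an AD-local optimum with revenue at least $R(S^0)$. It runs in strongly polynomial time and evaluates $O(n^5)$ assortments.*

The point is that the product with the largest curvature can be frozen permanently. No later improvement will make it profitable to reverse that decision. Starting from the output of an approximation scheme therefore gives an assortment that is both nearly optimal and exactly AD-locally optimal. Unlike ADXOpt, this algorithm reads the model parameters.

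### 4.3. Convergence under the nested logit model

Partition $N$ into nests. Product $j$ has weight $v_j>0$ and price $p_j\ge0$. Let $V_u(S)$ be the total offered weight in nest $u$, and let $R_u(S)$ be the weighted average offered price there. In the standard model,

$$R(S)=\frac{\sum_uV_u(S)^{\gamma_u}R_u(S)}{v_0+\sum_uV_u(S)^{\gamma_u}},\qquad v_0>0,\quad0<\gamma_u\le1,$$

where empty nests contribute zero. The next result proves the conjecture in Section 6 of Jagabathula (2014).

**Theorem 4 (Convergence for nested logit).** *Consider the standard model without a capacity constraint, and break ties between a deletion and an exchange in favor of the deletion. From every initial assortment and for every $b\ge1$, ADXOpt stops at an ADX-local optimum. With $b=1$, it makes at most $2n$ moves.*

This gives no guarantee on revenue. Take one nest with $\gamma=1/2$, unit weights and $v_0=\sqrt{n-1}$. Give one product price $1$ and the others price $0.4$. From the empty set, ADXOpt selects only the first product and earns $1/(1+\sqrt{n-1})$. Offering all the others instead earns $0.2$.

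## 5. Summary and discussion

**Summary.** When prices may depend on the segment, finding an ADX-local optimum changes from polynomial to PLS-complete between one logit segment and two. For two segments with common prices, local optimality is tractable for moves of one product and PLS-complete once one-for-two and two-for-one exchanges are included. Under the standard uncapacitated nested logit model, one removal per product suffices.

**Future work.** The remaining two-segment case is one-for-one exchanges with exactly common prices. Our reduction needs a degree of freedom that common prices remove. Our algorithm does not protect a frozen product against exchanges with a similar product. It would also be useful to implement Theorem 3 with only a revenue subroutine.

# Appendix

## A. Proofs for Section 4.1

Both problems belong to PLS, since neighborhoods have polynomial size and revenues are rationals of polynomial length.

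The reductions use a small rational $\varepsilon>0$. Constants hidden in $O(\cdot)$ are independent of $\varepsilon$ and of the current solution, and are at most exponential in a polynomial of the input length. Hence an $\varepsilon$ of polynomial length makes all the comparisons below valid.

### Proof of Theorem 1

**Step 1: A network that announces improving flips.** Take an instance $F$ from Fact 1. By adding zero constraints, assume that every variable occurs in exactly two constraints.

Build a multigraph with a node for each constraint. For each variable, a *primary edge* joins its two constraints. Also give each variable $i$ a *monitor* node. For each constraint containing $i$ and each variable $i'$ of that constraint, join the constraint to the monitor of $i$ by a *shadow edge* for $i'$. All degrees are at most $42$. Number the nodes $1,\dots,G$ and the edges $1,\dots,m$, with primary edges first.

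Each edge carries a bit. Let $x$ be the vector of bits on the edges at node $g$. At a constraint node, call a shadow *stale* if its bit differs from that of the corresponding primary edge. Let $c_g(x)$ be $25$ times the constraint's value, minus the number of stale shadows at $g$. At a monitor, let $c_g=0$. Put $f=\sum_gc_g$.

Set $\tau_e=13$ for primary edges and $\tau_e=1$ for shadows. A variable has at most $12$ shadows, so:

**(N1)** Flipping a primary edge $e$ raises $f$ by at least $\tau_e$ if and only if it raises $F$.

A constraint node *requests* each of its stale shadows. The monitor of $i$ requests the primary edge $i$ if, according to its shadow bits, flipping $i$ would raise the sum of the two constraints. Shadows have the larger indices, so:

**(N2)** If there are requests, flipping the requested edge $e^*$ of largest index raises $f$ by at least $\tau_{e^*}$. If there are none, the primary bits are locally optimal for $F$.

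Let $r_g(x)$ be the sum of $4^e$ over the edges that $g$ requests, and put $r=\sum_gr_g$. Only one node can request a given edge. Thus $r<4^{m+1}$, and if there are requests then $4^{e^*}\le r<\frac43\,4^{e^*}$. In that case, $a=e^*$ uniquely minimizes the integer $(r-4^a)^2$ over $a\in\{1,\dots,m\}$.

**Step 2: A selection problem in four dimensions.** For $\xi=(h,X,Z,L)$, define

$$Q(\xi)=hL-X^2+Z^2,\qquad \Psi(\xi)=\frac{Q(\xi)}{\bigl(h+\varepsilon^2(X+Z)\bigr)\bigl(h+2\varepsilon^2(X+Z)\bigr)}.$$

Let $\mathbf e_X$ and $\mathbf e_L$ be coordinate vectors, and let $P(\sigma)=(1,0,\sigma,-\sigma^2)$. Suppose $\xi=\sum_i\mu_iP(\zeta_i)+X\mathbf e_X+\ell\mathbf e_L$, with the $\mu_i$ of any sign. Then $h=\sum_i\mu_i$, and Lagrange's identity gives

$$Q(\xi)=h\ell-X^2-\sum_{i<j}\mu_i\mu_j(\zeta_i-\zeta_j)^2.\tag{1}$$

We use the parameters

$$w_e=\varepsilon^{2e},\qquad s=\varepsilon^{2m+2},\qquad\sigma_e=e/m,\qquad H_e=1+w_e^2+(G+1)\varepsilon,$$

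$$\Lambda=16^{m+2},\qquad\Gamma=\Lambda\Bigl(1+\sum_g\max_x|c_g(x)|\Bigr).$$

Orient each edge $e$. Let $\chi_{ge}$ be $1$ at its head, $-1$ at its tail and $0$ elsewhere. Put

$$W_e=w_e\mathbf e_X+\frac{w_e^2}{H_e}\mathbf e_L+w_e^2P(\sigma_e).$$

There is a group of options for each node, and a group $0$ called the *pointer*. A *state* selects one option from every group. Its value is $\Psi$ of the sum of the selected vectors. A move changes the option in one group.

*Node options.* For every bit vector $x$ at $g$, there is an *untuned* option with vector

$$A_g(x)=\sum_e\chi_{ge}x_eW_e+s\,r_g(x)\mathbf e_X+s^2\Lambda c_g(x)\mathbf e_L.$$

For every $x$ and every edge $a$ of the graph, there is also an option *tuned to $a$*, with vector

$$A_g(x)+u_g^a(x)P(\sigma_a)+\Gamma\varepsilon s^2\mathbf e_L.$$

Here

$$u_g^a(x)=\varepsilon+\frac{H_a}{w_a^2}\Bigl(2w_ay_g^a(x)+s^2\Lambda\beta_g^a(x)\Bigr),\qquad y_g^a(x)=\sum_{e>a}\chi_{ge}x_ew_e+s\,r_g(x).$$

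If $a$ is not incident to $g$, then $\beta_g^a=0$. Otherwise, writing $x^a$ for $x$ with bit $a$ flipped,

$$\beta_g^a(x)=\frac{c_g(x^a)-c_g(x)}2-\frac{\tau_a}4+\frac18.$$

*Pointer options.* An option $(a,a')\in\{1,\dots,m\}^2$ consists of a *position* $a$ and a *guess* $a'$. If $a'\ne a$, the option is untuned and has vector

$$P(\sigma_a+2\Gamma s)-s4^{a'}\mathbf e_X.$$

If $a'=a$, it is tuned and has vector

$$(1+u_0^a)P(\sigma_a)-s4^a\mathbf e_X+\tfrac12s^2\mathbf e_L,\qquad u_0^a=\varepsilon-2H_as4^a/w_a.$$

All the numbers $u_g^a$ equal $\varepsilon+O(\varepsilon^2)$. In every state, therefore,

$$h=1+O(\varepsilon),\qquad\Psi=\frac Q{h^2}\bigl(1+O(\varepsilon^2)\bigr).\tag{2}$$

Each end of an edge now holds its own copy of the edge's bit. The *defect* $d_e\in\{-1,0,1\}$ is the head's copy minus the tail's. The vectors $W_e$ contribute $\sum_ed_eW_e$ to the total.

Let $a$ be the pointer's position. A node is *stray* if it is tuned to an edge other than $a$. A *rest state* has no stray nodes and no nonzero defects. A *crossing state* has all groups tuned to $a$, has $d_a=1$, and has no other nonzero defect. States of these two kinds are *clean*.

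**Step 3: Every unclean state has an improving move.** We estimate $Q$ using (1). By (2), the estimates also hold for $\Psi$.

*Case 1: Some node is stray.* Let $a_g$ be the edge to which a stray node $g$ is tuned. Then

$$Q=-\varepsilon\sum_{g\text{ stray}}(\sigma_{a_g}-\sigma_a)^2+O(\varepsilon^2).$$

Untuning a stray node is improving.

In the remaining cases, no node is stray. Let $e$ be the smallest index with $d_e\ne0$.

*Case 2: $e\ne a$ or $d_e=-1$.* The three terms of (1) give

$$Q=w_e^2\bigl(d_e-1-d_e(\sigma_e-\sigma_a)^2+O(\varepsilon)\bigr).\tag{3}$$

The leading coefficient is at most $-1/m^2$. Flip one copy of bit $e$ without changing that node's tuning. Afterwards $d_1=\dots=d_e=0$ and $Q=O(\varepsilon^4w_e^2)$, so the move is improving.

*Case 3: $e=a$, $d_a=1$, and $\nu\ge1$ groups are untuned.* Now $h=H_a-\nu\varepsilon+O(\varepsilon^2)$, so

$$Q=w_a^2\bigl(-\nu\varepsilon+O(\varepsilon^2)\bigr).$$

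This formula also holds for $\nu=0$. Tuning one more group to $a$ is therefore improving.

*Case 4: $e=a$, $d_a=1$, and all groups are tuned.* Write $X=w_a+y$ and $\ell=w_a^2/H_a+\ell'$, and let $\beta=\sum_g\beta_g^a$. Since $y=\sum_gy_g^a-s4^a$, the definitions of the $u_g^a$ give

$$h=H_a+\frac{H_a}{w_a^2}(2w_ay+s^2\Lambda\beta)+\sum_{e'>a}d_{e'}w_{e'}^2.$$

Both $w_a^2$ and $2w_ay$ now cancel exactly:

$$h\ell-X^2=h\ell'-y^2+s^2\Lambda\beta+\frac{w_a^2}{H_a}\sum_{e'>a}d_{e'}w_{e'}^2.\tag{4}$$

The state is unclean, so there is a smallest $e'>a$ with $d_{e'}\ne0$. By (1) and (4), estimate (3) holds with $e'$ in place of $e$. Flip one copy of bit $e'$, keeping its node tuned. Then (4) still applies and gives $Q=O(\varepsilon^4w_{e'}^2)$. The move is improving.

The four cases also show that every unclean state has $\Psi\le-\frac12\varepsilon^{4m+1}$.

**Step 4: Clean states simulate the network.** Consider a rest state with $t$ tuned nodes. Let $I=1$ if the pointer is tuned and $I=0$ otherwise. Put $K=\Lambda f+I/2$ and $J=(r-4^{a'})^2$. Then $h=1+(t+I)\varepsilon+O(\varepsilon^2)$, and (1) gives

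$$Q/s^2=h(K+\Gamma\varepsilon t)-J-4\Gamma^2\varepsilon t(1-I)+O(\varepsilon^2).$$

By (2),

$$\Psi/s^2=K-J+\varepsilon\bigl[(t+I)(2J-K)+t\Gamma-4t\Gamma^2(1-I)\bigr]+O(\varepsilon^2).\tag{5}$$

We have $|2J-K|<\Gamma$. Hence tuning a node to $a$ is improving when $I=1$, and untuning a node is improving when $I=0$.

A crossing state lies between the two rest states obtained by making the copies of bit $a$ agree. Let their network values be $f_0$ and $f_1$. By (1), (4) and the definition of $\beta$, the crossing state has

$$\Psi/s^2=\Lambda\Bigl(\frac{f_0+f_1}2-\frac{\tau_a}2+\frac14\Bigr)+\frac12-J+O(\varepsilon).\tag{6}$$

Over all states, $I/2-J$ varies by less than $\Lambda/8$. Since $f$ is integral and $\tau_a\ge1$, comparing (5) and (6) gives two facts.

**(C1)** Every crossing state has an improving move, to an adjacent rest state with value $\max\{f_0,f_1\}$.

**(C2)** A move from a rest state to a crossing state is improving exactly when flipping bit $a$ raises $f$ by at least $\tau_a$.

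Now take a rest state that has requests, and let $e^*$ be as in (N2). One of the following moves is improving.

- If $a'\ne e^*$, change the guess to $e^*$. This lowers $J$ by at least $1$ and lowers $K$ by at most $1/2$.
- If $a'=e^*\ne a$ and some node is tuned, untune it.
- If $a'=e^*\ne a$ and no node is tuned, move the pointer to $(e^*,e^*)$. This raises $K$ by $1/2$ and leaves $J$ unchanged.
- If $a=a'=e^*$ and some node is untuned, tune it.
- If $a=a'=e^*$ and all nodes are tuned, flip the copy of bit $a$ that makes $d_a=1$. This is improving by (N2) and (C2).

Thus every local optimum is a rest state without requests. By (N2), its primary bits are locally optimal for $F$.

For tightness, designate the rest states. Every assignment of the primary bits extends to one. Clean states have $\Psi=O(\varepsilon^{4m+4})$, so by Step 3 an improving path that starts in a clean state stays clean.

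A move between two rest states changes no bit, since otherwise it would create a defect. No move joins two crossing states. Consecutive rest states on an improving path therefore have the same bits or differ in one flip that satisfies (C2). By (N1), their primary bits are equal or differ by an improving flip for $F$.

**Step 5: Realization by two logit segments.** On vectors $(h,X,Z,L)$, define the linear forms

$$B_1=h+X+Z,\qquad B_2=h+2(X+Z),\qquad E_1=-L-X+Z,\qquad E_2=2L+X-Z.$$

Expansion gives $E_1B_2+E_2B_1=Q$. Let $\Phi=E_1/B_1+E_2/B_2=Q/(B_1B_2)$.

Create one product for each option, and one further product called the *anchor*. The number $n$ of products is polynomial because degrees are bounded. Put

$$T_g=(1000n^3)^{-(g+1)},\qquad T=\sum_gT_g.$$

For an option $(h,X,Z,L)$ of group $g$, let

$$\hat\xi=\bigl(h-\mathbf 1_{\{g=0\}},\ T_g+\varepsilon^2X,\ \varepsilon^2Z,\ \varepsilon^4L\bigr)=T_g\mathbf e_X+O(\varepsilon).$$

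Its product $j$ has

$$v_{kj}=B_k(\hat\xi),\qquad p_{1j}=\frac52+\frac{E_1(\hat\xi)}{B_1(\hat\xi)},\qquad p_{2j}=1+\frac{E_2(\hat\xi)}{B_2(\hat\xi)}.$$

For small $\varepsilon$, both weights are positive and both prices lie within $\eta$ of $3/2$.

The anchor has price $4$ and weights $(5-3T)/8$ and $(1-3T)/4$. The no-purchase weights are $(3-5T)/8$ and $(3-5T)/4$. Set $\alpha_1=\alpha_2=1/2$. For any $S$ containing the anchor, substitution gives

$$R(S)=\frac74+\frac12\,\Phi\Bigl((1,-T,0,0)+\sum\hat\xi\Bigr),\tag{7}$$

where the sum runs over the other products of $S$.

The anchor has the highest price, so adding it is always improving. Suppose it is offered, and let $n_g$ count the offered products of group $g$. With $Y=\sum_gT_g(n_g-1)$, we have

$$\Phi=-\frac{Y^2}{(1+Y)(1+2Y)}+O(\varepsilon).$$

If $n_{g'}=1$ for all $g'<g$, the choice of the $T_g$ yields

$$\bigl|\Phi+T_g^2(n_g-1)^2\bigr|\le T_g^2/10.\tag{8}$$

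Hence, in the first group with $n_g\ne1$, an addition or deletion that moves $n_g$ toward $1$ is improving.

Every local optimum therefore consists of the anchor and one product from each group. Such an assortment is a state of Step 2, and by (7) its revenue is exactly $7/4+\varepsilon^4\Psi/2$.

These assortments earn more than all others. This follows from (8) when the anchor is present, and revenue is at most $3/2+O(\varepsilon)$ when it is absent. Their improving moves are thus exactly the improving moves of Step 2. Steps 3 and 4 now give a tight PLS-reduction. $\square$

Corollary 1 follows from tightness, because ADXOpt makes at most $2nb$ moves.

### Proof of Theorem 2

Use the network of Step 1, with no pointer and no tuning. For every node $g$ and bit vector $x$, create a *simple* product with size $T_g+\sum_e\chi_{ge}x_ew_e$ and score $c_g(x)$. For every two simple products at adjacent nodes, create a *compound* product. Its size is the sum of their sizes, and its score is the sum of their scores minus $1/2$.

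Define $T_g$, $T$, the anchor, the no-purchase weights and the segment sizes as in Step 5, using the new number of products. A product of size $t$ and score $c$ has weights $(t,2t)$ and common price $3/2+s^2c/(3t)$.

A local optimum contains the anchor. Let $Y$ be the total offered size minus $T$, and let $C$ be the total offered score. Substitution gives $R=7/4+\Phi/2$, where

$$\Phi=\frac{s^2C(1+4Y/3)-Y^2}{(1+Y)(1+2Y)}.$$

Let $n_g$ count the offered products that involve $g$. Estimate (8) holds again. Suppose $g$ is the first node with $n_g\ne1$. If $n_g=0$, add a simple product at $g$. Otherwise take an offered product that involves $g$. If it involves no earlier node, delete it. If it involves an earlier node $g'$, exchange it for its simple part at $g'$, which is not offered because $n_{g'}=1$. Each of these moves is improving by (8).

So a local optimum has all $n_g=1$. It contains no compound product, because exchanging one for its two parts preserves $Y$ and raises $C$. Thus $Y=\sum_ed_ew_e$. If $e$ is the first nonzero defect, flipping one copy changes $\Phi$ from $-w_e^2(1+O(\varepsilon^2))$ to $O(\varepsilon^4w_e^2)$. Hence there are no defects, and $\Phi=s^2f$.

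Suppose finally that flipping some edge raises $f$. Exchange the two products at its ends for the compound of their flipped versions. This keeps $Y=0$ and raises $C$ by at least $1/2$. So no flip raises $f$, and (N2) shows that the primary bits are locally optimal for $F$. $\square$

## B. Proofs for Section 4.2

**Proof of Lemma 1.** We round two coordinates at a time, in the manner of pipage rounding (Ageev and Sviridenko 2004). Put $\pi_{ij}=z-\alpha_1p_{1i}-\alpha_2p_{2j}$. In coordinates $i$ and $j$, the quadratic part of $G_z$ is

$$-\bigl(\kappa_ix_i^2+\lambda x_ix_j+\kappa_jx_j^2\bigr),\qquad\lambda=v_{1i}v_{2j}\pi_{ij}+v_{1j}v_{2i}\pi_{ji}.$$

Similar ordering gives

$$\pi_{ij}\pi_{ji}-\pi_{ii}\pi_{jj}=\alpha_1\alpha_2(p_{1i}-p_{1j})(p_{2i}-p_{2j})\ge0.$$

Therefore

$$\lambda^2\ge4v_{1i}v_{2j}v_{1j}v_{2i}\pi_{ij}\pi_{ji}\ge4\kappa_i\kappa_j.$$

The quadratic part thus vanishes in some nonzero direction, and $G_z$ is affine along that direction. If $x_i$ and $x_j$ are both fractional, we can move along it without decreasing $G_z$ until one of them is integral.

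Repeating this leads to a vertex or an edge of the face. At a vertex, $G_z\le0$. On an edge in direction $j$, the function equals the linear interpolation of its endpoint values plus $\kappa_jx_j(1-x_j)$. It is therefore at most $\kappa/4$. $\square$

**Proof of Lemma 2.** This is the classical tiling of a zonotope by parallelotopes (Shephard 1974). Let $U$ index the free coordinates, and let $a_j\in\mathbb Q^4$ be the contribution of product $j$ to $(M_1,D_1,M_2,D_2)$.

For each $B\subseteq U$ that indexes a basis of the span of these vectors, write $a_j=\sum_{i\in B}\lambda_{ij}a_i$ for $j\in U\setminus B$. The polynomial $\theta^j-\sum_{i\in B}\lambda_{ij}\theta^i$ is nonzero. For small $\theta>0$, it has the sign of its lowest nonzero coefficient. Fix $x_j=1$ if that sign is positive and $x_j=0$ otherwise, and leave $B$ free. This defines $O(n^4)$ subfaces.

Given $y\in\mathcal F$, maximize $\sum_j\theta^jx_j$ over $x\in\mathcal F$ subject to $\sum_{j\in U}a_jx_j=\sum_{j\in U}a_jy_j$. This linear program has an optimal basis $B$, and its reduced costs are the polynomials above. By complementary slackness, the optimum lies in the subface of $B$. $\square$

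**Proof of Theorem 3.** Revenue never decreases, and there are $n$ rounds with $O(n^4)$ candidates each. Let $S^*$ be the output. Suppose that adding or deleting $j$ improves it to $S'$.

Consider the round in which $j$ left $U$. Let $\mathcal F$ be its face and $z$ the revenue after its second step. Put $\kappa=\max\{0,\kappa_j(z)\}$. Every candidate has revenue at most $z$, so Lemmas 1 and 2 give $G_z\le\kappa/4$ on all of $\mathcal F$.

Both $S^*$ and $S'$ lie in $\mathcal F$, with $G_z(S^*)\ge0$ and $G_z(S')>0$. If $\kappa=0$, this is already a contradiction. Otherwise, the value of $G_z$ at their midpoint is

$$\tfrac12\bigl(G_z(S^*)+G_z(S')\bigr)+\kappa/4>\kappa/4,$$

which is again a contradiction. $\square$

## C. Proofs for Section 4.3

We combine the decomposition by nests of Davis et al. (2014) with a monotonicity argument in the spirit of Lemma 2 of Jagabathula (2014).

Let $F_u(S;z)=V_u(S)^{\gamma_u}(R_u(S)-z)$, and write $F_u(S)$ when $z=R(S)$. At $z=R(S)$, the difference $R(S')-R(S)$ has the sign of $\sum_u[F_u(S';z)-F_u(S;z)]$.

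Let $j\notin S$ belong to nest $u$, and put $V=V_u(S)$ and $\beta=1-\gamma_u$. Adding $j$ is improving exactly when $p_j>t_j(S;R(S))$, where

$$t_j(S;z)=z+F_u(S;z)\frac{(V+v_j)^\beta-V^\beta}{v_j}.\tag{9}$$

For an empty nest, $t_j=z$. Otherwise $t_j=(1-\psi)z+\psi R_u(S)$, where $\psi$ does not depend on $z$ and lies in $[0,\beta]$ by concavity. Hence $t_j$ is nondecreasing in $z$. Write $t_j(S)=t_j(S;R(S))$.

**Claim 1.** *Suppose that deleting $i$ improves $S$, and let $j\notin S$ lie in nest $u$. If $i$ is outside nest $u$, or if $F_u(S)\ge0$, then $t_j(S-i)\ge t_j(S)$.*

*Proof.* First hold $z=R(S)$ fixed. If $i$ is outside the nest, (9) does not change. Otherwise both factors in its last term are nonnegative and weakly increase: the first because the deletion is improving, and the second by concavity. Then raise $z$ to $R(S-i)$. $\square$

**Claim 2.** *Suppose that adding $j$ does not improve $S$, but exchanging $i$ for $j$ does. Then one of the following holds:*

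*(a) $R(S-i)\ge R(S-i+j)$;*

*(b) $i$ and $j$ share a nest $u$ with $F_u(S)<0$, and $p_i\le R(S)$.*

*Proof.* Put $z=R(S)$. If the nests differ, the changes in $\sum_uF_u$ add, so deleting $i$ is improving.

Suppose the products share nest $u$ and $c=F_u(S)\ge0$. Define

$$\phi(A)=\sum_{l\in A\text{ in nest }u}v_l(p_l-z)-cV_u(A)^\beta,$$

with $0^0=1$. This function is supermodular. It has the sign of $F_u(A;z)-c$ when the nest is nonempty, and it is nonpositive otherwise. Hence

$$\phi(S-i)\ge\phi(S)+\phi(S-i+j)-\phi(S+j)>0,$$

and deleting $i$ is again improving. In both situations, Claim 1 gives $p_j\le t_j(S-i)$, which is (a).

Suppose finally that the products share nest $u$ and $F_u(S)<0$. Then $p_j\le t_j(S)\le z$. If $p_i>z$, the sum of $v_l(p_l-z)$ over this nest is negative for $S-i+j$. Adding $i$ back raises both that sum and $V_u$. Thus

$$F_u(S+j;z)>F_u(S-i+j;z)>F_u(S;z),$$

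contrary to the hypothesis on $j$. This proves (b). $\square$

**Proof of Theorem 4.** Call $S$ *saturated* if

$$p_j\le\max\{R(S),t_j(S)\}\qquad\text{for all }j\notin S.$$

The first time no addition is improving, every product is still available, so the assortment is saturated. We show that later moves preserve saturation.

Revenue increases with each move. The inequality therefore persists for unoffered products in untouched nests. It also persists for products that stay unoffered in a nest with $F_u(S)<0$, because their bound is $R(S)$. There are three kinds of move to check.

- *Addition.* An added product has $t_j(S)<p_j\le R(S)$, so its nest has $F_u(S)<0$.
- *Exchange.* No available addition is improving, and ties favor deletions. So alternative (b) of Claim 2 holds, which also gives the inequality for the removed product.
- *Deletion.* Claim 1 covers the case $F_u(S)\ge0$. The deleted product satisfies the inequality because adding it back is not improving.

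The final assortment is thus saturated. It has no improving deletion, since the cap never blocks a deletion.

If some nest had $F_u(S)<0$, deleting its cheapest product would be improving. That deletion either empties the nest, or lowers $V_u$ without lowering $R_u$. So every $F_u(S)\ge0$, and hence $t_j(S)\ge R(S)$ for all $j\notin S$. Saturation now shows that no addition is improving, even of an unavailable product. By Claim 2, no exchange is improving either.

With $b=1$, each product enters at most once and leaves at most once, so there are at most $2n$ moves. $\square$
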